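# A SHORT CONVERGENCE ANALYSIS OF THE PROXIMAL STOCHASTIC GRADIENT ALGORITHM WITH ADAPTIVE SAMPLING, WITH A CORRECTION OF ITS KL RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li stated two convergence theorems for a proximal stochastic gradient algorithm with adaptive sampling. We give a short proof of the first, on stationarity, at full strength. The second, on expected rates for Kurdyka-Łojasiewicz (KL) functions, is false as stated. A one-dimensional piecewise polynomial example satisfies its hypotheses for linear convergence, yet has expected gap at least $1/(6k)$. We prove that the claimed linear and sublinear rates hold if and only if the probability of stalling above the limiting value decays at the claimed rate. The proof consists of one pointwise inequality and one induction, and needs neither a martingale theorem nor a KL inequality in expectation. For exponent one, we prove that a critical point is almost surely reached in finitely many steps.

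**Keywords.** Adaptive sampling; Counterexample; Kurdyka-Łojasiewicz property; Proximal stochastic gradient.

## 1. INTRODUCTION

Consider the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\tag{1.1}$$
where the $f_i$ are differentiable and no convexity is required.

**Assumption 1.1.**

(A.1) $\nabla f$ is $L$-Lipschitz.

(A.2) $h:\mathbb R^d\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $\inf h>-\infty$.

(A.3) $\inf F>-\infty$.

Zhang and Li [1] treat (1.1) by the algorithm Prox-ASSG, recalled in Section 3. Their Theorem 4.1 says that its cluster points are almost surely (a.s.) critical, and gives an $\mathcal O(1/\sqrt K)$ stationarity bound.

Their principal result is Theorem 4.2. It assumes in addition that $F$ is semialgebraic with desingularizing function $\frac c\theta s^\theta$, that the variance tolerances are $\varepsilon^{(k)}=C\rho^k$, and that the iterates are bounded and do not reach a critical point in finitely many steps. With $F^\star$ the limiting value, it asserts that, for large $k$,
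$$\mathbb E[F(x^{(k)})-F^\star]\ \begin{cases}=0,&\theta=1,\\ \le C_1\bar\rho^{\,k}\ \text{ for some }\bar\rho\in(0,1),&\theta\in[\frac12,1),\\ \le C_2k^{-1/(1-2\theta)},&\theta\in(0,\frac12),\ \rho\le2^{-1/(2-2\theta)}.\end{cases}\tag{1.2}$$

**Literature review and motivation.** The stationarity bound is close to that of Xu, Jin and Yang [2, Theorem 2]. The three regimes in (1.2) come from the deterministic theory [3, 4, 5]. For stochastic methods, Fatkhullin et al. [6] obtain expected rates from a global KL inequality. Under the local KL property, almost sure convergence is studied in [7, 8, 9].

The proof of (1.2) in [1] passes through the Robbins-Siegmund theorem, a seven-part lemma on the limit set, a KL inequality in expectation from Driggs et al. [10, Lemma 4.5], and a separate two-case recursion for each rate. N. Zhang [11] recently showed, with the function $x^2$, that this expected inequality does not follow from the KL property and the usual descent conditions. By applying the KL inequality before taking expectations, that paper proves almost sure convergence when the limiting value is deterministic. The question remains whether the rates (1.2) have another proof. We show that in general they do not, even when the limiting value is deterministic.

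TABLE 1. The statements of [1] and their status.

| Statement in [1] | Status | Location |
|---|---|---|
| Theorem 4.1 | Proved under weaker assumptions | Theorem 4.1 |
| Theorem 4.2 i | Termination proved, at a random index | Theorem 4.2 i, Example 5.2 |
| Theorem 4.2 ii, iii | False in general; exact criterion proved | Example 5.1, Theorem 4.2 ii |

**Contributions.**

- We disprove the second and third lines of (1.2) for Prox-ASSG itself. No proof of them at the stated generality can exist.
- We prove both lines, by a single short argument, under a condition that is also necessary. The restriction on $\rho$ and the unbiasedness of the gradient estimator are not needed.
- We verify this condition when there is one critical value and when the batch is full after a fixed time.

Several ingredients are borrowed. The descent and subgradient estimates are as in [1, 2], and the continuity argument in Lemma 4.1 is as in [5]. Uniformization of the KL inequality comes from [5] and, for several critical values, from [7]. Applying it before averaging follows [6, 11]. Absorbing summable errors into the objective is a standard device (see [8, 12]), as is induction against a comparison sequence. Lemma 4.3 i is a variant of the nonsmooth Sard theorem [13], proved by the classical argument that local maximum values are countable.

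## 2. NOTATIONS AND PRELIMINARIES

### 2.1. Notations

The norm is Euclidean, $\partial F$ is the limiting subdifferential [14], and $x$ is *critical* if $0\in\partial F(x)$. Given a deterministic $x^{(0)}\in\operatorname{dom}h$ and random gradient estimates $g^{(k)}$, the iteration is
$$x^{(k+1)}\in\operatorname*{argmin}_z\Big\{h(z)+\langle g^{(k)},z-x^{(k)}\rangle+\frac1{2\alpha}\|z-x^{(k)}\|^2\Big\}.\tag{2.1}$$
We write $F^{(k)}=F(x^{(k)})$, $\Lambda=L+1/\alpha$, and
$$s^{(k)}=x^{(k+1)}-x^{(k)},\qquad e^{(k)}=g^{(k)}-\nabla f(x^{(k)}),\qquad u^{(k+1)}=\nabla f(x^{(k+1)})-g^{(k)}-\frac{s^{(k)}}\alpha.$$

### 2.2. Preliminaries

**Assumption 2.1.** The constants $\alpha,\beta>0$ satisfy $1/\alpha>L+2\beta$. Each $e^{(k)}$ is square integrable, and there are numbers $\varepsilon^{(k)}\ge0$ with finite sum such that
$$\mathbb E\|e^{(k)}\|^2\le\varepsilon^{(k)}+\beta^2\,\mathbb E\|s^{(k)}\|^2.\tag{2.2}$$

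**Assumption 2.2.** $F$ is semialgebraic and has the KL property with desingularizing function $\frac c\theta s^\theta$, where $c>0$ and $\theta\in(0,1]$. That is, each $\bar x\in\operatorname{dom}\partial F$ has a neighborhood $O$ and a number $q>F(\bar x)$ such that
$$(F(x)-F(\bar x))^{1-\theta}\le c\operatorname{dist}(0,\partial F(x))\quad\text{if }x\in O\text{ and }F(\bar x)<F(x)<q.\tag{2.3}$$

We use two textbook facts [15, Chapter 2]. A set defined by a first-order formula from semialgebraic sets is semialgebraic (Tarski-Seidenberg); in particular, so is the graph of $\partial F$. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

**Definition 2.1** (KL rate). Let $\theta<1$. A real sequence $\{y_k\}_{k\ge1}$ *has the KL rate* if $y_k\le Mb_k$ for some constant $M$ and all $k$, where
$$b_k=\begin{cases}\bar\rho^{\,k}\ \text{ for some }\bar\rho\in(0,1),&\theta\in[\frac12,1),\\ k^{-1/(1-2\theta)},&\theta\in(0,\frac12).\end{cases}$$

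## 3. ALGORITHM

**Algorithm 1** (Prox-ASSG [1]). Start with a batch size $n$, $2\le n<N$. For $k=0,1,\dots$:

1. Draw $n$ distinct indices uniformly. Let $g^{(k)}$ be the mean of the sampled gradients, and let $S^{(k)}=\frac1{n-1}\sum_i\|\nabla f_i(x^{(k)})-g^{(k)}\|^2$, summed over the sample.
2. Compute $x^{(k+1)}$ from (2.1), and accept it if
$$S^{(k)}\frac{N-n}{n(N-1)}\le\varepsilon^{(k)}+\beta^2\|s^{(k)}\|^2.\tag{3.1}$$
3. If (3.1) fails, increase $n$ to at most $N$ by the rule in [1], draw a new sample, and recompute $g^{(k)}$ and $x^{(k+1)}$.

The rule in Step 3 plays no role below.

**Remark 3.1.** Our assumptions relate to those of [1] as follows.

i. Both theorems of [1] assume (2.2) conditionally on the past iterates. They also assume unbiasedness and a bound on the variance of $\nabla f_i(x^{(k)})$, which we do not use.

ii. The step size condition of [1] is $1/\alpha>L+\eta L+\beta^2/(\eta L)$ for some $\eta>0$. Minimizing over $\eta$ gives ours.

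iii. Finiteness of the expectations is implicit in [1]. It is automatic when ties in (2.1) are broken by a fixed rule, since each step then has finitely many outcomes.

iv. By *bounded iterates* we mean that they lie a.s. in a fixed compact set $B$.

## 4. MAIN RESULTS

Subsection 4.1 treats stationarity and Subsection 4.2 treats rates. Assumptions 1.1 and 2.1 are in force throughout.

### 4.1. Non-convex and non-smooth problems

Let $\Gamma$ be the set of pairs $(x,u)\in\operatorname{dom}F\times\mathbb R^d$ such that
$$F(z)\ge F(x)+\langle u,z-x\rangle-\frac\Lambda2\|z-x\|^2\quad\text{for all }z.\tag{4.1}$$
Such a $u$ is a Fréchet subgradient, so $u\in\partial F(x)$.

**Lemma 4.1.** *If $(x_n,u_n)\in\Gamma$, $x_n\to\bar x$ and $u_n\to0$, then $F(x_n)\to F(\bar x)$ and $\bar x$ is critical.*

*Proof.* Lower semicontinuity and (4.1) give, for every $z$,
$$F(\bar x)\le\liminf F(x_n)\le\limsup F(x_n)\le F(z)+\frac\Lambda2\|z-\bar x\|^2.$$
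Thus $(\bar x,0)\in\Gamma$, and $z=\bar x$ gives the convergence. □

**Lemma 4.2.** *For all $k\ge0$, $(x^{(k+1)},u^{(k+1)})\in\Gamma$. Moreover, there are constants $a_1,a_2>0$ such that*
$$F^{(k+1)}\le F^{(k)}+\frac1{2\beta}\|e^{(k)}\|^2,\tag{4.2}$$
$$\mathbb E\big[\|e^{(k)}\|^2+\|u^{(k+1)}\|^2\big]\le a_1\mathbb E[F^{(k)}-F^{(k+1)}]+a_2\varepsilon^{(k)}.\tag{4.3}$$

*Proof.* Put $x=x^{(k+1)}$ and drop the index from $g,s,e$. Minimality in (2.1) reads
$$h(z)\ge h(x)-\Big\langle g+\frac s\alpha,z-x\Big\rangle-\frac1{2\alpha}\|z-x\|^2.$$
Adding $f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-\frac L2\|z-x\|^2$ gives (4.1).

Next, take $z=x^{(k)}$ in the inequality for $h$, and use $f(x)\le f(x^{(k)})+\langle\nabla f(x^{(k)}),s\rangle+\frac L2\|s\|^2$. With $a=\frac12(1/\alpha-L-2\beta)>0$,
$$F^{(k+1)}-F^{(k)}\le-(a+\beta)\|s\|^2-\langle e,s\rangle\le-\Big(a+\frac\beta2\Big)\|s\|^2+\frac{\|e\|^2}{2\beta}.$$
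This proves (4.2) and, inductively, the integrability of $F^{(k)}$ and $\|s\|^2$. By (2.2),
$$a\,\mathbb E\|s\|^2\le\mathbb E[F^{(k)}-F^{(k+1)}]+\frac{\varepsilon^{(k)}}{2\beta}.$$
Since $\|u^{(k+1)}\|\le\Lambda\|s\|+\|e\|$, the left side of (4.3) is at most $(2\Lambda^2+3\beta^2)\mathbb E\|s\|^2+3\varepsilon^{(k)}$. This proves (4.3). □

**Theorem 4.1.**

*i. $F^{(k)}$ converges a.s. and in $L^1$ to a random variable $F^\star$. Almost surely, $u^{(k)}\to0$, and every cluster point of $\{x^{(k)}\}$ is critical and has value $F^\star$.*

*ii. If $R$ is drawn independently and uniformly from $\{0,\dots,K\}$, then $\mathbb E[\operatorname{dist}(0,\partial F(x^{(R)}))]=\mathcal O(1/\sqrt K)$. (If $\partial F(x^{(0)})$ is empty, the index $0$ must be omitted.)*

*Proof.* Since $F$ is bounded below, summing (4.3) shows that
$$Z=\sum_{k\ge0}\big(\|e^{(k)}\|^2+\|u^{(k+1)}\|^2\big)$$
is integrable. In particular, $u^{(k)}\to0$ a.s. By (4.2), the sequence $F^{(k)}-\frac1{2\beta}\sum_{j<k}\|e^{(j)}\|^2$ is nonincreasing, and $\inf F\le F^{(k)}\le F^{(0)}+Z/(2\beta)$. Hence $F^{(k)}$ converges a.s., and in $L^1$ by dominated convergence. Lemma 4.1 completes i.

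By the Cauchy-Schwarz inequality, the square of the expectation in ii is at most $(\operatorname{dist}(0,\partial F(x^{(0)}))^2+\mathbb EZ)/(K+1)$, or $\mathbb EZ/K$ if the index $0$ is omitted. □

### 4.2. KL functions

Put $\kappa=0$ if $\theta<1$ and $\kappa=1/(2c)$ if $\theta=1$. Let $X$ be the set of points at which $F$ has a subgradient of norm at most $\kappa$, and let $V=F(X)$.

**Lemma 4.3.** *Let Assumption 2.2 hold.*

*i. The set $V$ is finite.*

*ii. If $\theta<1$ and $B$ is compact, there is $\tau\in(0,1)$ such that*
$$\tau(F(x)-v)^{1-\theta}\le\|u\|$$
*whenever $(x,u)\in\Gamma$, $x\in B$, $v\in V$ and $0<F(x)-v<\tau$.*

*Proof.* i. Let $\bar x\in X$. In (2.3), we may take $q$ rational and $O$ a ball with rational center and radius. No $x\in X$ with $F(x)>F(\bar x)$ satisfies the inequality in (2.3). Therefore
$$F(\bar x)=\max\{F(x):x\in X\cap O,\ F(x)<q\}.$$
There are countably many pairs $(O,q)$, so $V$ is countable. Being semialgebraic, it is finite.

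ii. Otherwise, choose a violating triple $(x_n,u_n,v_n)$ for $\tau=1/n$. Along a subsequence, $v_n=v$ and $x_n\to\bar x$. Since $u_n\to0$ and $F(x_n)\to v$, Lemma 4.1 shows that $\bar x$ is critical with value $v$. Then (2.3) gives $1<c/n$ for large $n$, which is absurd. □

For $\theta<1$ and iterates in $B$, take this $\tau$ and fix any $\sigma>0$. The iteration *stalls* at step $k\ge1$ on the event
$$\mathcal S_k=\{\|u^{(k)}\|\le\sigma,\ \ F^{(k)}\ge F^\star+\tau\},\qquad p_k:=\mathbb P(\mathcal S_k).$$

**Theorem 4.2.** *Let Assumption 2.2 hold.*

*i. If $\theta=1$, then almost surely, for all large $k$, $x^{(k)}$ is critical and $F^{(k)}=F^\star$.*

*ii. Let $\theta\in(0,1)$, let the iterates be bounded, and let $\varepsilon^{(k)}=C\rho^k$ with any $\rho\in(0,1)$. If one of the sequences*
$$\mathbb E[F^{(k)}-F^\star],\qquad\mathbb E|F^{(k)}-F^\star|,\qquad p_k$$
*has the KL rate, then all three do.*

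*Proof.* i. Fix a trajectory on which Theorem 4.1 i holds. Eventually $x^{(k)}\in X$, so the convergent sequence $F^{(k)}$ lies in the finite set $V$ and becomes constant.

Write $(x,u)=(x^{(k)},u^{(k)})$, and let $y$ minimize the coercive function $F+\Lambda\|\cdot-x\|^2$. Then $2\Lambda(x-y)\in\partial F(y)$, and (4.1) gives
$$\Lambda\|y-x\|^2\le F(x)-F(y)\le\|u\|\|y-x\|+\frac\Lambda2\|y-x\|^2.$$
Thus $\|y-x\|\le2\|u\|/\Lambda\to0$. For large $k$, it follows that $y\in X$ and that $F(x)-F(y)$ is smaller than every gap in $V$. Hence $F(y)=F(x)$, so $y=x$ and $0\in\partial F(x)$.

ii. Set $G_k=F^{(k)}-F^\star$ and $t_k=a_1\mathbb EG_k+a_2\sum_{j\ge k}\varepsilon^{(j)}$. Then $t_k\to0$, and (4.3) becomes
$$\mathbb E\|e^{(k-1)}\|^2+\mathbb E\|u^{(k)}\|^2\le t_{k-1}-t_k.\tag{4.4}$$
By (4.2), $-G_k\le\frac1{2\beta}\sum_{j\ge k}\|e^{(j)}\|^2$. By (4.4), the last sum has expectation at most $t_k$. Consequently,
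$$\tau p_k\le\mathbb E|G_k|\le\mathbb EG_k+t_k/\beta.$$
So the KL rate passes from the first sequence to the second, and from the second to the third. It remains to pass it from $p_k$ to $t_k$.

*The pointwise inequality.* Let $\gamma=\min\{1,1/(2-2\theta)\}\in(\frac12,1]$. We claim that, for a deterministic constant $A$ and all $k\ge1$,
$$G_k\le A\big(\|u^{(k)}\|^{2\gamma}+\mathbf 1_{\mathcal S_k}\big)\quad\text{a.s.}\tag{4.5}$$
This is trivial if $G_k\le0$. If $0<G_k<\tau$, Lemma 4.3 with $v=F^\star\in V$ gives
$$G_k^{1/(2\gamma)}\le G_k^{1-\theta}\le\|u^{(k)}\|/\tau.$$
If $G_k\ge\tau$, take for $z$ in (4.1) a cluster point of the trajectory. This gives $G_k\le D\|u^{(k)}\|+\Lambda D^2/2$, where $D=\operatorname{diam}B$. On $\mathcal S_k$ this bound is at most a constant. Off $\mathcal S_k$ we have $\|u^{(k)}\|>\sigma$, so it is at most a constant times $\|u^{(k)}\|^{2\gamma}$. This proves (4.5).

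Taking expectations and using Jensen's inequality and (4.4), we obtain a constant $A_1$ with
$$t_k\le A_1\big((t_{k-1}-t_k)^\gamma+p_k+\rho^k\big).\tag{4.6}$$

*The induction.* Suppose that $p_k$ has the KL rate. Then $p_k+\rho^k\le Wb_k$ for some $W$, with $b_k$ as in Definition 2.1. For $k\ge2$ we have $(b_{k-1}-b_k)^\gamma\le\lambda b_k$, with $\lambda$ as follows.

- If $\theta\ge\frac12$, then $\gamma=1$ and $\lambda=1/\bar\rho-1$. We increase $\bar\rho<1$ until $A_1\lambda<1$.
- If $\theta<\frac12$, then $\gamma<1$, and $\nu=1/(1-2\theta)$ satisfies $\gamma(\nu+1)=\nu$. The mean value theorem gives $\lambda=(\nu2^{\nu+1})^\gamma$.

In either case, a large $M$ satisfies $t_1\le Mb_1$ and $A_1(\lambda M^\gamma+W)\le M$. If $k$ were the first index with $t_k>Mb_k$, then $t_{k-1}-t_k\le M(b_{k-1}-b_k)$, and (4.6) would give
$$t_k\le A_1(\lambda M^\gamma+W)b_k\le Mb_k,$$
a contradiction. Hence $a_1\mathbb EG_k\le t_k\le Mb_k$ for all $k\ge1$. □

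**Remark 4.1.**

i. For $\theta=1$, part i shows that the non-termination hypothesis of [1] fails on almost every trajectory. This is the contradiction sought in [1], and it proves the first line of (1.2), vacuously, if that hypothesis refers to trajectories. If it means only that no single $x^{(k)}$ is a.s. critical, the first line is false by Example 5.2.

ii. If the expected KL inequality is granted, in the form [1, (4.7) and (4.9)], then $(\mathbb EG_k)^{1-\theta}\le c\,\mathbb E\|u^{(k)}\|$ for large $k$. This gives (4.6) without $p_k$ for large $k$. The induction alone therefore replaces both recursion arguments of [1].

**Corollary 4.1.** *Let Assumption 2.2 hold, let the iterates lie in a compact set $B$, and let $\varepsilon^{(k)}=C\rho^k$ with any $\rho\in(0,1)$.*

*i. Suppose that a.s. no critical point in $B$ has value above $F^\star$, as happens when $F$ has one critical value on $B$. Then the second and third lines of (1.2) hold.*

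*ii. Suppose that the $g^{(k)}$ are mini-batch gradients, ties in (2.1) are broken by a fixed rule, and the batch is full from some deterministic index on. Then all three lines of (1.2) hold.*

Part ii covers the geometric batch schedule used in the proof of [1, Corollary 4.2], once it is capped at $N$.

**Corollary 4.2.** *Let Assumption 2.2 hold with $\theta<1$, and suppose that $\mathbb E\|e^{(k)}\|^2\le C\rho^k$ with $\rho\in(0,1)$. On almost every bounded trajectory, $|F^{(k)}-F^\star|$ has the KL rate, with constants depending on the trajectory.*

Both corollaries are proved in the Appendix.

## 5. COUNTEREXAMPLES

**Example 5.1** (The second and third lines of (1.2) fail). Let $d=1$, $h=0$, and
$$F(x)=f(x)=\begin{cases}\frac12(x+2)^2,&x\le-1,\\[2pt] 1+\frac12x|x|,&x\ge-1.\end{cases}$$
The derivative $f'(x)=\min\{x+2,|x|\}$ is $1$-Lipschitz. The critical points are $-2$ and $0$, with values $0$ and $1$. Near either critical point $\bar x$, we have $|f'(x)|^2=2|f(x)-f(\bar x)|$. Near any other point, $|f'|$ is bounded away from zero. Hence Assumption 2.2 holds with $c=1$ for every $\theta\in(0,\frac12]$.

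Put
$$T_1(x)=x^3,\qquad T_2(x)=-x^3,\qquad T_3(x)=x/2.$$
Let $\hat x$ be the projection of $x$ onto $[0,1]$. Define $N=3$ components by $f_j(0)=f(0)$ and
$$f_j'(x)=f'(x)+\frac{12}5\Big(T_j(\hat x)-\frac{\hat x}6\Big).$$
They are piecewise polynomial, have Lipschitz derivatives, and average to $f$. Run Algorithm 1 with
$$n=2,\qquad x^{(0)}=\tfrac12,\qquad\alpha=\tfrac56,\qquad\beta=\tfrac1{20},\qquad\varepsilon^{(k)}=4^{-k}.$$
The step size condition holds because $\frac65>\frac{11}{10}$, and $\rho=\frac14$ meets the restriction in (1.2).

*Dynamics.* If the batch omits the index $j$, its mean gradient is $f'(x)-\frac65(T_j(\hat x)-\hat x/6)$. One step therefore maps
$$x\mapsto\begin{cases}T_j(x),&0<x\le\frac12,\\ \frac{11}6x,&-1\le x<0,\\ -2+\frac16(x+2),&-2<x\le-1.\end{cases}\tag{5.1}$$
These maps preserve $(-2,\frac12]\setminus\{0\}$, and a positive iterate satisfies $x^{(k)}\le2^{-k-1}$.

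*Hypotheses.* We have $|f_j'(x)-f'(x)|\le x$ on $(0,\frac12]$, and $f_j'=f'$ on $(-\infty,0]$. Hence $S^{(k)}\le4^{-k}$ and $|e^{(k)}|^2\le4^{-k}$ for every batch. The test (3.1) is thus always passed, so $n$ remains $2$ and the omitted indices are independent and uniform.

It follows that the estimator is conditionally unbiased, the component variance is at most $1$, and (2.2) holds conditionally. The iterates are bounded and never critical. All hypotheses of [1, Theorem 4.2] are satisfied.

*Lower bound.* Almost surely the index $2$ is omitted at some step. From then on the iterates are negative, and they converge to $-2$ by (5.1). Thus $F^\star=0$ a.s.

Given $k\ge1$, choose $m\ge1$ with $3^{m-1}\le k\le3^m$. With probability $3^{-m}$, the first $m$ omitted indices are $1,\dots,1,2$, and then
$$x^{(m)}=-2^{-3^m}.$$
A step from $[-1,0)$ less than doubles $|x|$. On this event, therefore, $x^{(k)}\ge-1$ and $F^{(k)}\ge\frac12$. Since $F\ge0$,
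$$\mathbb E[F^{(k)}-F^\star]\ge\frac1{2\cdot3^m}\ge\frac1{6k}\qquad\text{for all }k\ge1.$$
This contradicts the second line of (1.2) for $\theta=\frac12$. It contradicts the third line for every $\theta\in(0,\frac12)$, because $1/(1-2\theta)>1$.

Replacing $\pm x^3$ by $\pm x^\ell$, for an integer $\ell\ge3$, gives in the same way the lower bound $\frac16k^{-\log3/\log\ell}$. So the hypotheses do not imply any polynomial rate whose exponent depends only on $F$ and $\rho$.

**Example 5.2** (The termination index need not be bounded). Let $d=1$, $N=9$, $f_1=4x^2$, $f_2=\dots=f_9=-x^2/2$, and $h=|x|$. Then $F=|x|$, which satisfies Assumption 2.2 with $\theta=c=1$. Take $n=8$, $x^{(0)}=\alpha=1$, $L=\frac1{10}$, $\beta=\frac25$, and any $\varepsilon^{(k)}=C\rho^k$.

At $x=0$ all component gradients vanish and the iterate stays. At $x=1$ there are two outcomes.

- With probability $\frac19$, the index $1$ is omitted. Then $g^{(k)}=-1$, $S^{(k)}=0$, and the iterate stays at $1$.
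- Otherwise $g^{(k)}=\frac18$, $S^{(k)}=\frac{81}8$, and the iterate moves to $0$. The test (3.1) is passed because $\frac{81}{512}\le\frac4{25}$.

The estimator is unbiased and the component variance is at most $8$. The conditional form of (2.2) holds because $\frac18\le\frac4{25}\cdot\frac89$. Nevertheless, $\mathbb E[F^{(k)}-F^\star]=9^{-k}>0$ for every $k$.

## 6. CONCLUSIONS

The stationarity theorem of [1] follows from summing (4.3). Its linear and sublinear rates follow from (4.5) and one induction in every bounded instance in which they are true. They are not always true, because the KL property controls the approach to a critical value but not the time needed to leave one. Rare trajectories that pass very close to a higher critical point can then dominate the expectation.

## 7. APPENDIX

### 7.1. Proof of Corollary 4.1

i. Let $v$ be the largest critical value of $F$ on $B$, so that $F^\star=v$ a.s. For small $\sigma$, no pair $(x,u)\in\Gamma$ satisfies $x\in B$, $\|u\|\le\sigma$ and $F(x)\ge v+\tau$. Otherwise, compactness and Lemma 4.1 would produce a critical point in $B$ with value at least $v+\tau$. For such a $\sigma$, every $p_k$ is zero, and Theorem 4.2 ii applies.

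ii. There are only finitely many trajectories, so $F^{(k)}\to F^\star$ uniformly over those of positive probability. If $\theta<1$, then $p_k=0$ for large $k$, and Theorem 4.2 ii applies. If $\theta=1$, take the largest of the finitely many indices given by Theorem 4.2 i. □

### 7.2. Proof of Corollary 4.2

Fix $\rho_1\in(\rho,1)$. The sum $C'=\sum_k\rho_1^{-k}\|e^{(k)}\|^2$ has finite expectation, so it is finite a.s. A bounded trajectory with $C'<\infty$ is itself a deterministic instance of (2.1), and it satisfies Assumption 2.1 with $\varepsilon^{(k)}=C'\rho_1^k$. For this instance, $F^{(k)}\to F^\star$ gives $p_k=0$ for large $k$. Theorem 4.2 ii then gives the rate. □
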